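# The Minimax Rate of Separable Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a learner can gain from the internal structure of a label. Consider a linear model with $d$ features on a connected graph $G$ with $L$ positions, trained on $n$ separable examples whose input tokens are independent. We prove that the minimax expected loss in true score equals, up to logarithmic factors, an explicit quantity $W_{d/n}(G)$ defined by the cuts of $G$. This holds for every such graph and every $n\ge1$, with no margin or stability assumption.

On a chain the rate per token is $d/(nL)$, so one labeled sequence is worth $L$ examples. On a square grid with $n\ge d$ it is worth only $\sqrt L$. The chain rate extends to inputs drawn from a mixing HMM. The structured perceptron, its weighted violations variants and the maximum margin separator can all miss this rate by a factor of nearly $L$.

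## 1 Introduction

The structured perceptron (CSP; Collins, 2002) compares a complete predicted label with a complete gold label, and its analysis counts each example as one observation. Dror and Reichart (2016) argued that this wastes information. Their Structured Weighted Violations Perceptron (SWVP) learns from *mixed assignments*, which follow the prediction on a sub-structure and the gold label elsewhere. They left the choice of sub-structures open. Behind that choice lies a more basic question: how much information does the structure of a label contain?

Consider, for example, a single tagged sequence of a million tokens. It looks like a million classification examples. Yet the tags come from one global argmax, and changing one token can change all of them. A strongly coupled model may output only two labelings, in which case the sequence reveals one bit. It is therefore not clear that long examples help in the worst case.

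In this work we answer the question for every graph, when the data are separable and the loss is measured by the true score. The answer depends on a competition between the random fluctuation of the score inside a sub-structure and the number of edges on its boundary. A long interval of a chain has at most two boundary edges, so if it acts as a single decision then little can be at stake in that decision. An $\ell\times\ell$ square of a grid can act as a single decision with stakes of order $\ell$.

In Section 3 we define a graph parameter $W_t(G)$ that measures this competition, and present a learner. In Section 4 we prove that the minimax risk is $W_{d/n}(G)$ up to logarithmic factors. The upper bound applies mixed assignments at every level of a nested set of sub-structures. The lower bound shows that one such set gives the optimal bound for all $n$ and $d$. In Section 5 we compute the rate for chains, graphs of bounded treewidth, grids and expanders.

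The result is statistical, and we do not know how to run the optimal learner in polynomial time. A variant that makes polynomially many argmax calls loses a factor polynomial in $d$, and keeps the optimal dependence on $n$ and $G$.

## 2 The Structured Perceptron and Its Risk

Let $G=([L],E)$ be a connected simple graph with $L\ge2$, and put $\Phi=L+|E|$. An input is $x=(x_1,\dots,x_L)$ and a label is $y\in\Sigma^L$, for a finite set $\Sigma$. A *model* on $G$ consists of a feature mapping
$$\phi(x,y)=\sum_{i}\phi_i(x_i,y_i)+\sum_{ii'\in E}\phi_{ii'}(x_i,x_{i'},y_i,y_{i'})\in\mathbb R^d$$
and the unit ball $\mathcal B$ of a norm, such that $|w\cdot\phi_i|\le1$ and $|w\cdot\phi_{ii'}|\le1$ for all $w\in\mathcal B$. Only these local scores are normalized. Define
$$F(w;x)=\max_z w\cdot\phi(x,z),\qquad \mathrm{reg}_w(x,z)=F(w;x)-w\cdot\phi(x,z)\in[0,2\Phi].$$

The training examples $(x^s,y^s)$, $s\in[n]$, and the test example $(x,y)$ are i.i.d. The tokens of an input are independent, with unknown and possibly different distributions. There is an unknown $u\in\mathcal B$ with $\mathrm{reg}_u(x,y)\le\xi$ almost surely, where the *slack* $\xi\ge0$ is known. The data are *separable* if $\xi=0$.

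The *risk* of a learner that predicts $\hat y$ is $\mathbb E\,\mathrm{reg}_u(x,\hat y)$, the true score lost on the whole test structure. Section 4.4 relates it to the Hamming loss. The minimax risk is
$$\mathcal R^*(G,n,d)=\sup_{\text{models on }G}\ \inf_{\text{learners}}\ \sup_{u,\ \text{separable distributions}}\ \mathbb E\,\mathrm{reg}_u(x,\hat y).$$
Throughout, $\lambda=\ln(3ndL)$, the symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\lambda$, and $C$ denotes absolute constants. All maps are taken to be measurable.

CSP starts at $w=0$. When its prediction $y^*$ is wrong it adds $\phi(x,y)-\phi(x,y^*)$ to $w$. SWVP instead adds a convex combination of vectors $\phi(x,y)-\phi(x,m^J)$, where $m^J$ equals $y^*$ on $J$ and $y$ elsewhere. Both stop at the first separator they reach, and this can be costly (proof in Appendix A).

**Observation 1.** For all $n$ and $L$ there is a separable problem on the chain, with $d=2$ and three tags, on which CSP, every SWVP variant and the maximum margin separator have risk at least $L/(16n)$. Here argmax ties are broken lexicographically.

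We will see that risk $\tilde O(1/n)$ is attainable on all such problems.

Earlier guarantees are of two kinds. Distribution-free bounds (Collins, 2002; Taskar et al., 2003; Dror and Reichart, 2016; Cortes et al., 2016) allow all tokens to be copies of one token, so their rate per position cannot improve with $L$. The same is true in inverse optimization, where our loss is standard. There, cutting plane methods give risk $\tilde O(\Phi d/n)$ (Gollapudi et al., 2021); see Fatemi et al. (2026) for sharp noiseless bounds in $d$ and $n$.

Bounds of the second kind assume weakly dependent tokens and do improve with $L$. London et al. (2013; 2016) introduced generalization from one example and obtained rate $(nL)^{-1/2}$ per position under stability conditions; see also Boll and Schnörr (2023). Ciliberto et al. (2019) obtained $(nL)^{-1/4}$ when each part of the label depends only on the matching part of the input. These works are the closest to ours. They allow noisy labels and use other losses, but they give neither a fast rate in $L$ nor a matching lower bound for a given graph.

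## 3 The Minimax Weighted Assignments Learner

### 3.1 Basic Concepts

**Packings.** For $J\subseteq[L]$ let $c(J)$ be the number of edges with exactly one end in $J$. For a probability vector $p$ on $[L]$ let $\sigma_p(J)=\sqrt{p(J)(1-p(J))}$.

**Definition 1.** Probability vectors $p_1,\dots,p_m$ on $[L]$ form a **$b$-packing** of size $m$ if

1. $b\sum_j\sigma_{p_j}(J)\le c(J)$ for every $J\subseteq[L]$;
2. $b\sum_j\sqrt{p_j(i)}\le\deg(i)$ for every $i\in[L]$.

For real $t>0$, $W_t(G)$ is the supremum of $b\min\{t,m\}$ over all packings.

Each $p_j$ describes one decision. Its evidence has variance $b^2$ and is spread over the positions according to $p_j$. Condition (1) says that no cut is cheap enough to break the decisions apart. Condition (2) says that the evidence fits into bounded local scores. The $L$ point masses form a $1$-packing, so
$$W_t(G)\ge\min\{t,L\}.\tag{1}$$

**Sub-structure Sets.** The dual object is a nested set of sub-structures.

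**Definition 2.** A **hierarchy** $\mathcal J$ is a family of nonempty subsets of $[L]$, any two nested or disjoint, that contains $[L]$ and all singletons. It forms a rooted tree under inclusion. Define
$$N_{\mathcal J}(b)=\sum_{S\in\mathcal J}\Big\lfloor\sum_{J\text{ child of }S}\min\{1,c(J)^2/b^2\}\Big\rfloor,\qquad W_t(\mathcal J)=\sup_{b>0}\,b\min\{t,N_{\mathcal J}(b)\}.$$

Note that $W_{\kappa t}(\mathcal J)\le\kappa W_t(\mathcal J)$ for $\kappa\ge1$.

**Mixed Assignments and the Gap.** We view a tuple $\mathbf x$ of $k$ inputs as one input on $k$ disjoint copies of $G$, so that $\phi$, $F$ and $\mathrm{reg}$ add over the copies. For a set $J$ of positions, let $F_J(w)$ be the best score when only the factors lying entirely inside $J$ are kept. It depends only on the tokens in $J$.

**Definition 3.** The **gap** of $v,w\in\mathcal B$ on $J$ is
$$D_J=\tfrac12F_J(v)+\tfrac12F_J(w)-F_J\big(\tfrac{v+w}2\big).$$
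We write $D(v,w;\mathbf x)$ for the gap on all positions.

By convexity $D_J\ge0$. The gap vanishes exactly when $v$ and $w$ have a common best label.

**Observation 2.** If $J$ and $J'$ are disjoint and are joined by $e$ edges, then $|D_{J\cup J'}-D_J-D_{J'}|\le2e$.

*Proof.* The mixed assignment that is optimal on $J$ and optimal on $J'$ shows that $F_{J\cup J'}\ge F_J+F_{J'}-e$. Restricting an optimal label of $J\cup J'$ shows that $F_{J\cup J'}\le F_J+F_{J'}+e$. Apply both inequalities to $v$, $w$ and their midpoint. ∎

### 3.2 Algorithm

The learner does not commit to one separator. It weighs assignments so that they are good for all separators at once, following the minimax regret criterion of preference elicitation (Boutilier et al., 2006).

> **Algorithm 1.** Input: $n$ examples, the slack $\xi$ and a test input $x$. Let $k=\lceil n/2\rceil$.
>
> 1. Let $\mathcal V=\{w\in\mathcal B:\sum_{s\le k}\mathrm{reg}_w(x^s,y^s)\le k\xi\}$.
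> 2. Form a $k$-tuple $\mathbf x'$ by inserting $x$ at a uniformly random place $s_0$ in $(x^{k+1},\dots,x^{2k-1})$.
> 3. As a function of $\mathcal V$ and $\mathbf x'$ alone, choose a probability vector $\gamma$ on labelings $\mathbf z$ of $\mathbf x'$ that minimizes $\max_{w\in\mathcal V}\sum_{\mathbf z}\gamma(\mathbf z)\,\mathrm{reg}_w(\mathbf x',\mathbf z)$.
> 4. Draw $\mathbf z$ from $\gamma$ and return its component number $s_0$.

The set $\mathcal V$ is convex and compact, and it contains $u$. When $n=1$ the tuple $\mathbf x'$ is just the test input. Packings and hierarchies appear only in the analysis.

## 4 Theory

Our main result is the following.

**Theorem 1.** For every connected graph $G$, every $n\ge1$ and every $d\ge2$,
$$\frac{W_{d/n}(G)}{C\lambda^5}\ \le\ \mathcal R^*(G,n,d)\ \le\ C\lambda^9\,W_{d/n}(G).$$
With slack $\xi$, the risk of Algorithm 1 is at most $C\lambda^2\xi+C\lambda^9W_{d/n}(G)$.

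We first bound the risk in terms of any hierarchy (Theorem 2). We then select a hierarchy whose bound is matched by a packing (Theorem 3), and turn any packing into a hard learning problem (Theorem 4). We have not tried to optimize the powers of $\lambda$.

The comparison of bulk fluctuations with boundary costs comes from the study of random field magnets (Imry and Ma, 1975; Aizenman and Wehr, 1990). Our hard instances are Potts models in a random field.

### 4.1 Generalization Bounds

The central step is a concentration inequality. On a bounded-degree graph, bounded differences only show that the gap fluctuates by $O(\sqrt{kL})$. We show that a gap which has even a small chance of being near zero can be confined much more tightly.

**Lemma 1.** Let $\mathcal J$ be a hierarchy of height $h$. Fix $v,w\in\mathcal B$, $t\ge1$ and $a\ge0$. Let $D=D(v,w;\mathbf x)$, where $\mathbf x$ consists of $k$ independent inputs. Put $U=kW_{t/k}(\mathcal J)$ and $M=2kL$. If $\Pr(D\le a)\ge e^{-t}$, then
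$$\Pr\big(D>h(3a+CU\ln M)\big)\le he^{-t}.$$

*Proof.* Place a copy of $\mathcal J$ on each copy of $G$. This gives a forest of at most $M$ sets.

*Splitting the gap into levels.* For a set $J$ and a non-singleton set $S$ of the forest define
$$A_J=(D_J-2c(J))_+,\qquad Y_S=\Big(D_S-2c(S)-\sum_{J\text{ child of }S}A_J\Big)_+.$$
A singleton has $A_J=0$, because $D_J\le2\le2c(J)$. A root has $A_S=D_S$. Moreover,
$$0\le Y_S\le A_S\le Y_S+\sum_{J\text{ child of }S}A_J.$$

Let $T_\ell$ be the sum of the $Y_S$ at depth $\ell$. Iterating the last inequality gives $D\le\sum_{\ell<h}T_\ell$. In the other direction, take the sets at depth $\ell$ with $A_S>0$ and remove them one at a time from the set of all positions. Observation 2 and nonnegativity of the remaining gap give $\sum_SA_S\le D$. Hence
$$T_\ell\le D\le T_0+\dots+T_{h-1}.\tag{2}$$

The variables $Y_S$ at one depth are independent. If $J$ is a child of $S$, Observation 2 gives
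$$D_S-A_J=D_{S\setminus J}+\min\{D_J,2c(J)\}+\epsilon,\qquad|\epsilon|\le2c(J).$$
Neither $D_{S\setminus J}$ nor the terms of the other children depend on the tokens in $J$. So changing *all* tokens in $J$ changes $Y_S$ by at most $6c(J)$, however large $J$ is.

*Removing the large boundaries.* Let $N=kN_{\mathcal J}$, so that $U=\sup_{b'} b'\min\{t,N(b')\}$. Put $b=2U/t$. For $b'\ge b$ we have $b't>U$, and therefore
$$N(b')\le U/b'.\tag{3}$$
Call $J$ *large* if $c(J)\ge b$. At most $N(b')$ sets have $c(J)\ge b'$. By (3), the $r$-th largest boundary among the large sets is at most $U/r$. These boundaries therefore sum to at most $U(1+\ln M)$.

Fix a depth $\ell$. Replace the tokens in the large children of its sets by fixed values. This turns $Y_S$ into $Y'_S\ge0$ and $T_\ell$ into $T'$, with
$$|T_\ell-T'|\le K:=6U(1+\ln M).$$
Let $\mu_S=\mathbb EY'_S$ and $\Delta_S=Y'_S-\mu_S$. Let $s_S^2$ be the sum of $c(J)^2$ over the children of $S$ that are not large. The bounded differences inequality (McDiarmid, 1989) gives
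$$\mathbb Ee^{\tau\Delta_S}\le\exp(9\tau^2s_S^2/2)\qquad\text{for all }\tau\in\mathbb R.\tag{4}$$

*Exponential moments.* Put $\beta=1+4\ln(4M)$ and $\theta=1/(3b\beta)$.

If $s_S\ge b$, then (4) gives $\ln\mathbb Ee^{\pm\theta\Delta_S}\le s_S^2/(2b^2)\le\lfloor s_S^2/b^2\rfloor$. By (3), these terms sum to at most $N(b)\le t/2$.

If $s_S<b$, we use the inequality
$$e^r\le1+r+|r|/4+e^{\beta|r|}/(4M)\qquad(r\in\mathbb R).$$
For $|r|\le1/4$ it follows from $e^r\le1+r+r^2$. For $|r|>1/4$ it holds because the last term is at least $e^{|r|}$. Take $r=\pm\theta\Delta_S$. Since $Y'_S\ge0$, we have $\mathbb E|\Delta_S|\le2\mu_S$. By (4), $\mathbb Ee^{\beta|r|}\le2e^{1/2}<4$. Thus
$$\mathbb Ee^{\pm\theta\Delta_S}\le1+\theta\mu_S/2+1/M.$$

Multiplying over $S$ and writing $\mu=\mathbb ET'$, we get
$$\ln\mathbb Ee^{\pm\theta(T'-\mu)}\le\theta\mu/2+2t.\tag{5}$$

*The two tails.* Let $a'=a+K$. By (2), Markov's inequality and (5),
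$$e^{-t}\le\Pr(T'\le a')\le\exp(\theta a'-\theta\mu/2+2t).$$
So $\mu\le2a'+6t/\theta$. The other sign in (5) now gives
$$\Pr(T'\ge3a'+12t/\theta)\le\exp(-3\theta a'-12t+3\theta\mu/2+2t)\le e^{-t}.$$
Since $t/\theta=6U\beta$, we have $T_\ell\le3a+4K+72U\beta$ with probability at least $1-e^{-t}$. A union bound over $\ell$ and (2) finish the proof. ∎

**Theorem 2.** For every hierarchy $\mathcal J$ of height $h$, the risk of Algorithm 1 is at most
$$Ch\lambda\big(\xi+1/n+\lambda^2W_{d/n}(\mathcal J)\big).$$

*Proof.* Let $\mathbf x=(x^1,\dots,x^k)$. It has the same law as $\mathbf x'$. The function $F(\cdot\,;\mathbf x)$ is $k\Phi$-Lipschitz in the norm of $\mathcal B$.

*All pairs have a small gap.* If $v,w\in\mathcal V$, the gold labels score within $k\xi$ of the optimum under both. Using the gold labels to bound the optimum at the midpoint from below gives $D(v,w;\mathbf x)\le k\xi$.

Take a $1/(k\Phi)$-net $\mathcal N\subseteq\mathcal B$ of size at most $(3k\Phi)^d$. Rounding $v$ and $w$ to the net changes any gap by at most $2$. Put $a=k\xi+2$. Choose $t=C_1d\lambda$, with the constant $C_1\ge1$ large enough that $h|\mathcal N|^2e^{-t}\le1/(n\Phi)$.

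For a fixed pair of net points, consider the event that their gap is at most $a$ on $\mathbf x$ and exceeds $h(3a+CU\ln M)$ on $\mathbf x'$. Either the first condition has probability below $e^{-t}$, or Lemma 1 bounds the probability of the second. In both cases the event has probability at most $he^{-t}$. Also $U=kW_{t/k}(\mathcal J)\le C\lambda kW_{d/n}(\mathcal J)$. So, except with probability $1/(n\Phi)$,
$$D(v,w;\mathbf x')\le\Gamma:=Ch\big(k\xi+1+\lambda^2kW_{d/n}(\mathcal J)\big)\quad\text{for all }v,w\in\mathcal V.\tag{6}$$

*From pairs to all of $\mathcal V$.* Assume (6) and write $F=F(\cdot\,;\mathbf x')$. We use a doubling argument in the spirit of Hyers and Ulam (1952) and of Maurey's sampling method.

Let $\nu$ be a finitely supported distribution on $\mathcal V$ with mean $\bar w$. Let $w_j\in\mathcal V$ be the average of $2^j$ independent draws from $\nu$. Then $w_{j+1}$ is distributed as the midpoint of two independent copies of $w_j$, so
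$$\mathbb EF(w_j)-\mathbb EF(w_{j+1})\le\Gamma.$$
In an Auerbach basis, the basis vectors have norm $1$ and the points of $\mathcal B$ have coordinates in $[-1,1]$. Hence $\mathbb E\|w_r-\bar w\|\le d2^{-r/2}$. With $r=\lceil2\log_2(dk\Phi)\rceil$ we obtain
$$\mathbb E_\nu F(w)-F(\bar w)\le r\Gamma+1.$$
The left side equals $\mathbb E_\nu\,\mathrm{reg}_w(\mathbf x',\mathbf z)$ for any $\mathbf z$ that is optimal for $\bar w$. As $\nu$ was arbitrary, the minimax theorem shows that the minimum in step 3 is at most $r\Gamma+1$.

*The test input.* Since $u\in\mathcal V$, the expected regret on all of $\mathbf x'$ is at most $r\Gamma+1+2k/n$. The last term covers the failure of (6). The index $s_0$ is independent of $(\mathcal V,\mathbf x',\mathbf z)$, so the risk is this expected regret divided by $k$. ∎

### 4.2 Sub-structure Selection

We use the tree sparsifiers introduced by Räcke (2002), in the following form.

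**Fact** (Räcke, Shah and Täubig, 2014). $G$ has a hierarchy $\mathcal T$ of height $h\le C\log L$ with the following property, for some $1\le\alpha\le C\log^4L$. Give the tree edge above each set $B$ capacity $c(B)$. Then for every $J\subseteq[L]$, some cut of the tree of capacity at most $\alpha c(J)$ separates the leaves in $J$ from the other leaves.

Let $\mathcal F(J)$ consist of the sets $B$ whose edge lies in this cut. Telescoping along the paths from the root gives
$$\mathbf 1_J=\text{constant}+\sum_{B\in\mathcal F(J)}\pm\mathbf 1_B,\qquad\sum_{B\in\mathcal F(J)}c(B)\le\alpha\,c(J).\tag{7}$$

The hierarchy $\mathcal T$ may contain sets whose boundary exceeds any fluctuation their interior can produce. We discard these.

**Theorem 3.** There is a hierarchy $\mathcal J\subseteq\mathcal T$ such that $W_t(\mathcal J)\le4h\alpha\,W_t(G)$ for all $t>0$.

*Proof.* Renumber the positions so that all sets of $\mathcal T$ are intervals. From the leaves upward, define
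$$r(\{i\})=\deg(i)^2,\qquad r(B)=\min\Big\{c(B)^2,\sum_{A\text{ child of }B}r(A)\Big\}.$$
Let $\mathcal J=\{B\in\mathcal T:r(B)=c(B)^2\}$. It contains $[L]$ and the singletons. If $B\notin\mathcal J$, then by induction $r(B)$ is the sum of $c(J)^2$ over the maximal members $J$ of $\mathcal J$ inside $B$.

Each $B\in\mathcal T$ carries a measure $q_B$ of total mass $r(B)$ such that $q_B(A)\le r(A)$ for all $A\in\mathcal T$ with $A\subseteq B$. To build it, add the measures of the children and scale down.

For a non-singleton $S\in\mathcal J$, let $Q_S$ be the sum of $q_J$ over its children $J$ in $\mathcal J$. Then
$$Q_S(A)\le c(A)^2\qquad\text{for all }A\in\mathcal T\text{ with }A\subsetneq S.\tag{8}$$
This is clear if $A$ lies inside a child. Otherwise $A\notin\mathcal J$, the set $A$ is a union of children, and $Q_S(A)=r(A)$.

Fix $b$. Scan the children of each $S\in\mathcal J$ from left to right, and close a *run* as soon as its sum of $\min\{1,c(J)^2/b^2\}$ reaches $1$. A closed run has sum below $2$, and the remainder has sum below $1$. So the total number of closed runs is $m\ge N_{\mathcal J}(b)/2$.

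The union of run $j$ is an interval $I_j\subseteq S$ with $Q_S(I_j)\ge b^2$. Let $p_j$ be the normalized restriction of $Q_S$ to $I_j$.

Let $B\in\mathcal T$. If $B\subsetneq S$, then $b\sigma_{p_j}(B)\le b\sqrt{p_j(B)}\le c(B)$ by (8). Otherwise $\sigma_{p_j}(B)=0$. In addition, $\sigma_{p_j}(B)>0$ requires $I_j$ to contain an endpoint of the interval $B$. Runs from the same depth of $\mathcal J$ are disjoint, so at most $2h$ runs do this. Therefore
$$b\sum_j\sigma_{p_j}(B)\le2h\,c(B)\qquad(B\in\mathcal T).$$

Now $\sigma_p(J)$ is the standard deviation of $\mathbf 1_J$ under $p$. By (7) and the triangle inequality, $b\sum_j\sigma_{p_j}(J)\le2h\alpha\,c(J)$ for every $J\subseteq[L]$. Each position lies in at most $h$ runs, so (8) also gives $b\sum_j\sqrt{p_j(i)}\le h\deg(i)$.

Thus, when $m\ge1$, the $p_j$ form a $b/(2h\alpha)$-packing. In all cases $b\min\{t,N_{\mathcal J}(b)\}\le4h\alpha W_t(G)$. ∎

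By (1), $1/n\le W_{d/n}(G)$. Theorems 2 and 3 therefore give the upper bounds of Theorem 1.

### 4.3 The Lower Bound

**Theorem 4.** If $G$ has a $b$-packing of size $m_0\ge1$ and $d\ge2$, then
$$\mathcal R^*(G,n,d)\ge\frac{b\min\{d/n,m_0\}}{C\alpha\lambda}.$$
This holds even if the learner knows the input distribution.

*Proof.* Put $m=\min\{m_0,\lceil(d-1)/n\rceil\}$ and $q=\min\{n,\lfloor(d-1)/m\rfloor\}\ge1$. Then $mq\le d-1$. If $q=n$ then $mq/n=m$, and otherwise $mq\ge(d-1)/2$. In both cases
$$mq/n\ge\tfrac14\min\{d/n,m_0\}.\tag{9}$$
Keep the vectors $p_1,\dots,p_m$ of the packing.

Define $\tau$ by $\Pr(N(0,1)>\tau)=1/(4n)$, so that $2/3<\tau\le\sqrt{2\ln(4n)}$. Let $\eta=1/\tau$. Let $\Lambda=C_0\sqrt\lambda$, with the constant $C_0$ large enough that $\Lambda\ge\tau+3\eta$ and $6dLe^{-\Lambda^2/2}\le e^{-7}/(16n)$.

*The model.* A tag is a vector $z_i=(z_i^1,\dots,z_i^m)\in\{0,\dots,q\}^m$. A token $x_i$ is an array of independent standard Gaussians $g_{ijl}$, for $j\in[m]$ and $l\in[q]$. Write $\bar g_{ijl}$ for $g_{ijl}$ clipped to $[-\Lambda,\Lambda]$. Let $\mathrm{cut}(z)$ count the edges whose ends have different tags. For a hidden array $s\in\{0,1\}^{m\times q}$ define
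$$f_s(x,z)=b\sum_{i,j,l}\mathbf 1[z_i^j=l]\Big(\sqrt{p_j(i)}\,\bar g_{ijl}-p_j(i)(\tau+3\eta s_{jl})\Big)-3\alpha\Lambda\,\mathrm{cut}(z).$$

This is linear in $u_s=(1,s,0,\dots,0)\in[-1,1]^d$. By condition (2) of Definition 1, the feature vector contributed by position $i$ has $\ell_1$ norm at most $2\Lambda\deg(i)$. Spread it equally over the edges at $i$. Each edge then has a feature vector of $\ell_1$ norm at most $Z=7\alpha\Lambda$. So $f_s/Z$ is the score of $u_s$ in a model on $G$ with $\mathcal B=[-1,1]^d$. The gold label is its lexicographically first maximizer.

*The best label is constant.* The variables $H_{jl}=\sum_i\sqrt{p_j(i)}\,g_{ijl}$ are independent standard Gaussians. Put
$$a_{jl}=b(H_{jl}-\tau-3\eta s_{jl}),\qquad\zeta_{jl}(J)=b\sum_{i\in J}\Big(\sqrt{p_j(i)}\,g_{ijl}-p_j(i)H_{jl}\Big),$$
and set $a_{j0}=0$ and $\zeta_{j0}=0$. The set function $\zeta_{jl}$ is additive and vanishes on $[L]$. Its value on $J$ is a centered Gaussian with standard deviation $b\sigma_{p_j}(J)$.

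Let $\mathcal E$ be the event that nothing is clipped and that $|\zeta_{jl}(B)|\le\Lambda b\sigma_{p_j}(B)$ for all $j$, $l$ and $B\in\mathcal T$. This involves at most $3dL$ Gaussians, so $\Pr(\mathcal E^c)\le e^{-7}/(16n)$. On $\mathcal E$, (7) and condition (1) of Definition 1 give, for every $J\subseteq[L]$,
$$\sum_j\max_l|\zeta_{jl}(J)|\le\Lambda\sum_{B\in\mathcal F(J)}b\sum_j\sigma_{p_j}(B)\le\alpha\Lambda\,c(J).$$

Given $z$, partition the positions into classes $J$ with a common tag $z_J$. On $\mathcal E$,
$$f_s(x,z)=\sum_{j,i}p_j(i)\,a_{j,z_i^j}+\sum_J\sum_j\zeta_{j,z_J^j}(J)-3\alpha\Lambda\,\mathrm{cut}(z).$$
The middle term is at most $2\alpha\Lambda\,\mathrm{cut}(z)$, and it is zero for constant $z$. Hence the gold label is constant, and its $j$-th coordinate maximizes $a_{jl}$ over $l\in\{0,\dots,q\}$. Furthermore,
$$Z\cdot\mathrm{reg}_{u_s}(x,z)\ge\sum_j\rho_j^s(z),\qquad\rho_j^s(z)=\sum_ip_j(i)\Big(\max_la_{jl}-a_{j,z_i^j}\Big)\ge0.\tag{10}$$

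*The hidden bits cannot be learned.* We use Assouad's method (see Yu, 1997). Let $\mathcal A_{jl}$ be the event that $\mathcal E$ holds, that $H_{jl}\in[\tau+\eta,\tau+2\eta]$, and that $H_{jl'}\le\tau$ for all $l'\ne l$. For fixed $j$ these events are disjoint. With $\varphi$ the Gaussian density, the second condition has probability at least
$$\eta\,\varphi(\tau+2\eta)=\frac{\varphi(\tau)}{\tau}e^{-2-2\eta^2}\ge\frac{e^{-7}}{4n}.$$
The third is independent of the second and has probability at least $3/4$. So $\Pr(\mathcal A_{jl})\ge e^{-7}/(8n)$.

Let $s$ and $s'$ differ only in that $s_{jl}=0$ and $s'_{jl}=1$. Given $z$, let $\pi=p_j(\{i:z_i^j=l\})$. On $\mathcal A_{jl}$ we have $a_{jl}\ge b\eta$ under $s$ and $a_{jl}\le-b\eta$ under $s'$. All other $a_{jl'}$ are at most $0=a_{j0}$. Thus
$$\rho_j^s(z)+\rho_j^{s'}(z)\ge b\eta(1-\pi)+b\eta\pi=b\eta.\tag{11}$$

Run a learner under $s$ and $s'$ with the same inputs and the same internal randomness. With probability at least $1-1/4-e^{-7}/16>1/2$, all $n$ training inputs satisfy $\mathcal E$ and $H_{jl}<\tau$. The two training sets then coincide, and so do the predictions. The test input is independent of this event.

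For uniformly random $s$, (11) therefore gives
$$\mathbb E\big[\rho_j^s(\hat y)\mathbf 1_{\mathcal A_{jl}}\big]\ge\frac{e^{-7}b\eta}{32n}.$$
Summing over $j$ and $l$ in (10) shows that the average risk is at least $b\,mq/(CnZ\tau)$. Since $Z\tau\le C\alpha\lambda$, the claim follows from (9). ∎

This completes the proof of Theorem 1. The construction uses two tags when $d=2$ and $d$ tags when $d\le n$. For $d\gg n$ its tag set can be large. The upper bound does not depend on the number of tags.

### 4.4 Properties

**Property 1 (Hamming loss).** For $\delta>0$, the structured hinge loss of $u$ is
$$\mathrm{hinge}_\delta(x,y)=\max_z\big\{\mathrm{Ham}(y,z)-u\cdot(\phi(x,y)-\phi(x,z))/\delta\big\}.$$
By definition, $\mathrm{Ham}(y,\hat y)\le\mathrm{hinge}_\delta(x,y)+\mathrm{reg}_u(x,\hat y)/\delta$. So Algorithm 1 satisfies, for all $\delta$ at once,
$$\mathbb E\,\mathrm{Ham}(y,\hat y)\le\mathbb E\,\mathrm{hinge}_\delta(x,y)+\tilde O\big((\xi+W_{d/n}(G))/\delta\big).$$
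Our lower bound concerns the score regret, not this Hamming bound.

**Property 2 (a single weight vector).** Call $w\in\mathcal V$ a *$\kappa$-center* if $w+(w-w')/\kappa\in\mathcal V$ for all $w'\in\mathcal V$. Ordinary argmax decoding with a $\kappa$-center, chosen from the first $k$ examples, has risk $\tilde O\big((\kappa+1)(\xi+W_{d/n}(G))\big)$.

To see this, assume (6) and let $v=w+(w-u)/\kappa$. The function
$$g(r)=rF(u)+(1-r)F(v)-F(ru+(1-r)v)$$
is concave and nonnegative on $[0,1]$, so $g\le2g(1/2)\le2\Gamma$. If $\mathbf z$ is optimal for $w$, then $(\kappa+1)F(w)\le u\cdot\phi(\mathbf x',\mathbf z)+\kappa F(v)$. Hence
$$\mathrm{reg}_u(\mathbf x',\mathbf z)\le(\kappa+1)\,g\big(\tfrac1{\kappa+1}\big)\le2(\kappa+1)\Gamma,$$
and we finish as in Theorem 2.

The centroid of $\mathcal V$, as in Bayes point machines (Herbrich et al., 2001), is a $d$-center by the Minkowski–Radon theorem. A slightly weaker center can be found with polynomially many argmax calls when $\mathcal B$ is a cube or a Euclidean ball. Raise $\xi$ to at least $1/n$, so that $\mathcal V\supseteq\mathcal B/(2n\Phi)$. Then $k$ argmax calls give a separation oracle for $\mathcal V$. The shallow-cut ellipsoid method returns concentric inner and outer ellipsoids of ratio $(d+1)\sqrt d$ (Grötschel et al., 1988, Section 4.6), and their center is a $(d+1)\sqrt d$-center.

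**Property 3 (HMM inputs).** Let $G$ be a chain. Suppose that the tokens are emitted by an HMM whose transition law from every state is at least $\varepsilon\nu$, for some $\varepsilon\in(0,1]$ and some distribution $\nu$. Then Algorithm 1 has risk $\tilde O(\xi+d/(\varepsilon n))$, without knowing the HMM (proof in Appendix B).

## 5 Results for Standard Structures

Table 1 lists the rates that follow from Theorem 1.

| Graph on $L$ positions | Minimax risk, up to logarithms |
|---|---|
| Chain, or bounded degree and treewidth | $d/n$ |
| $a\times(L/a)$ grid, $a\le\sqrt L$ | $\min\{ad/n,\ \sqrt{dL/n}\}$ |
| Square grid, or bounded-degree expander | $\min\{d\sqrt L/n,\ \sqrt{dL/n}\}$ |

*Table 1: Risk on a whole structure, for $2\le d\le nL$. Divide by $L$ for the rate per position.*

**Upper Bounds.** Let $G$ have maximum degree $\Delta$. Condition (2) of Definition 1 gives $b^2m\le\sum_i\deg(i)^2\le\Delta^2L$. Hence $W_t(G)\le\Delta\min\{t\sqrt L,\sqrt{tL}\}$.

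If $G$ has treewidth $\omega$, then also $b\le3\Delta(\omega+1)$, and so $W_t(G)\le3\Delta(\omega+1)t$. To prove this, take one vector $p$ of the packing. If some $p(i)\ge1/4$, condition (2) gives $b\le2\Delta$. Otherwise take a separator of at most $\omega+1$ vertices whose removal leaves components of $p$-mass at most $1/2$. Some union $J$ of components and separator vertices has mass in $[1/4,3/4]$. It satisfies $c(J)\le\Delta(\omega+1)$ and $\sigma_p(J)\ge\sqrt3/4$, so condition (1) gives the claim. An $a\times(L/a)$ grid has treewidth at most $a$.

**Lower Bounds.** The first row follows from (1).

For a grid, take at least $L/(4\ell^2)$ disjoint squares of side $\ell\le a$, each with its uniform distribution. Inside a square, a subset $A$ of at most half the vertices has at least $\sqrt{|A|}$ boundary edges (Bollobás and Leader, 1991). So these distributions form an $\ell$-packing. Choose $\ell=\min\{a,\lfloor\sqrt{L/t}\rfloor\}$ with $t=d/n$.

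For an expander, suppose that $c(J)\ge\kappa|J|$ whenever $|J|\le L/2$, where $\kappa\le1$. Take $m=\lceil t\rceil$ disjoint sets $I_j$ of size $r=\lfloor L/m\rfloor$, each with its uniform distribution, and let $b=\kappa\sqrt r$. For $|J|\le L/2$,
$$b\sum_j\sigma_{p_j}(J)\le\kappa\sum_j\sqrt{|J\cap I_j|}\le\kappa|J|\le c(J).$$
Larger sets are handled by complementation, and condition (2) is immediate. So this is a $b$-packing.

Square grids and expanders have the same rate, although their treewidths are of order $\sqrt L$ and $L$. The statistical cost of a structure is therefore different from its inference cost.

## 6 Conclusions

We characterized the minimax risk of separable structured prediction on every connected graph, up to logarithmic factors. The internal structure of a label is worth a factor of $L$ on a chain and, for $n\ge d$, a factor of $\sqrt L$ on a square grid. Mixed assignments over one hierarchy of sub-structures account for all of this gain, but a learner that stops at an arbitrary separator can lose all of it.

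Three questions remain open. The first is whether polynomially many argmax calls suffice for the optimal dependence on $d$. The second is the exact rate when the tag set has fixed size. The third concerns labels with hard global constraints, such as dependency trees, where a mixed assignment need not be a legal label.

## Appendix A. Proof of Observation 1

Let $\Sigma=\{1,2,3\}$. The first token is $+1$ with probability $1/(2n)$ and $-1$ otherwise. All other tokens are constant. The two features are
$$f_1(x,z)=-\tfrac14\#\{i:z_i=1\}-\#\{i:\text{exactly one of }z_i,z_{i+1}\text{ is }3\}+\tfrac14x_1\mathbf 1[z_1=3],$$
$$f_2(x,z)=-\tfrac12\#\{i:z_i=3\}.$$
This is a model with $\mathcal B=[-1,1]^2$. Under $u=(1,1)$ the all-$2$ label scores $0$ and every other label scores at most $-1/4$. So the gold label is always all-$2$.

With probability at least $1/2$, all training inputs have $x_1=-1$. Assume this event. The vector $(1,0)$ then separates the data with margin $1/4$. It is the unique Euclidean unit vector of maximum margin, because changing one gold tag to $1$ gives the feature difference $(1/4,0)$.

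At $w=0$ the prediction is the all-$1$ label. Every mixed assignment derived from it has feature difference $(|J|/4,0)$. So CSP, and SWVP with any sub-structures and weights, move to a positive multiple of $(1,0)$ and stop.

On a test input with $x_1=+1$, this vector predicts the all-$3$ label, whose regret under $u$ is $L/2-1/4$. The risk is at least
$$\frac12\cdot\frac1{2n}\Big(\frac L2-\frac14\Big)\ge\frac L{16n}.\qquad∎$$

## Appendix B. Proof of Property 3

Generate the HMM from independent seeds, one for each position. The first seed draws the initial state. Each later seed, with probability $\varepsilon$, *resets* the hidden state by drawing it from $\nu$, and otherwise uses the residual transition law. Each seed also supplies the randomness of its emission.

Let $r=\lceil\varepsilon^{-1}\ln(2n^2L^2)\rceil$. For $i\le r$ put $\tilde x_i=x_i$. For $i>r$ compute $\tilde x_i$ from seeds $i-r+1,\dots,i$, starting in a fixed state. If one of these seeds resets, then $\tilde x_i=x_i$. So all $n+1$ inputs agree with their modified versions except with probability at most $(n+1)Le^{-\varepsilon r}\le1/(nL)$.

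Label the modified inputs by the original conditional law, extended by optimal labels where necessary. The modification changes the risk by $O(1/n)$.

Now group the positions into consecutive blocks of length $r$, adding an empty block if there is only one. Regard the seeds of a block as one token, and its tags as one tag. These tokens are independent. Each original factor depends on at most two adjacent blocks, and each adjacent pair receives at most $4r$ factors. After dividing the features by $4r$, we have a model on a chain with slack $\xi/(4r)$.

Algorithm 1 on the modified inputs is an instance of Algorithm 1 for this model. By Theorem 1 and the bound $W_t=O(t)$ for chains, its risk in the original units is $\tilde O(\xi+rd/n)$. ∎
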